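# The Inverse Mixing Mechanism for Pure and Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy Gaussian sketch of $X\in\mathbb R^{n\times d}$ is a differentially private (DP) approximation of $X^\top X+\gamma I$. The FastMix mechanism of Lev et al. (2026b) computes such a sketch quickly. However, it inflates the ridge $\gamma$ by a factor that can grow like $\sqrt n$, and it satisfies only approximate DP. We introduce a mechanism that sketches the *inverse* matrix, using a fresh subsample of the data for each output row. At every subsampling rate, it satisfies all $(\varepsilon,\delta)$ and Rényi guarantees of the dense Gaussian sketch, with no loss in constants. Unlike that sketch, it also attains *pure* DP. It releases a constant-factor spectral approximation of $(X^\top X+\gamma I)^{-1}$, in factored form, under $\varepsilon$-DP with $\gamma=O(d/\varepsilon)$ in time $\widetilde O(n+\mathrm{nnz}(X)+d^2)$. This ridge is optimal up to a constant, and the time is nearly linear in the size of the input and output. We apply the mechanism to least squares and obtain a fast private solver whose excess risk bound does not depend on $\|X\|_{\mathrm{op}}$.

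## 1 Introduction

Many procedures in data analysis use a dataset only through its Gram matrix $X^\top X$, and a constant-factor approximation of that matrix is often enough. Randomized sketching produces one much faster than the $O(nd^2)$ operations of the direct computation.

When the rows describe individuals, the approximation must also be private. Blocki et al. (2012) showed that a Gaussian sketch is differentially private once the spectrum has been lifted by a ridge. Sheffet (2017, 2019) and Lev et al. (2025, 2026a) sharpened this result and applied it to regression. The ridge is the price of privacy, since it biases everything computed from the sketch.

Dense Gaussian sketches are slow to apply. Following Upadhyay (2014), Lev et al. (2026b) proposed FastMix, which compresses the data by a fast transform before applying the Gaussian sketch. The compression couples each record to all the others, and the ridge must grow to compensate. Moreover, neither sketch satisfies pure DP. Optimal pure-DP estimates of $X^\top X$ are known (d'Orsi and Novikov, 2026; d'Orsi et al., 2026), but they start from the exact Gram matrix. We therefore ask:

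> *Can a sketch satisfy pure DP, use the optimal ridge, and be computed in nearly linear time?*

### 1.1 Our Contributions

We answer this question with a mechanism called InvMix (Section 3). Our Theorem 1 improves Theorem 1 of Lev et al. (2026b) in the privacy notion, the ridge and, up to logarithms, the running time.

The table compares the guarantees for $\Theta(d)$ output rows, constant accuracy and failure probability, $\varepsilon\le1$ and $\log(1/\delta)\le d$. Here $N=n+\mathrm{nnz}(X)$, and $d_\gamma\le\mathrm{rank}(X)$ is the effective dimension. The inflation term $\widetilde m$ is described in Section 2.2.

| Mechanism | Privacy | Worst-case ridge | Time |
|---|---|---|---|
| Gaussian sketch | $(\varepsilon,\delta)$ | $O(\sqrt{d\log(1/\delta)}/\varepsilon)$ | $O(nd^2)$ |
| FastMix | $(\varepsilon,\delta)$ | $O((1+\widetilde m)\sqrt{d\log(1/\delta)}/\varepsilon)$ | $\widetilde O(nd+d^3)$ |
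| InvMix | $(\varepsilon,\delta)$ | that of the Gaussian sketch | $\widetilde O(N+d^2+d^2d_\gamma)$ |
| InvMix | $(\varepsilon,0)$ | $O(d/\varepsilon)$, which is optimal | $\widetilde O(N+d^2)$ |

None of these bounds uses fast matrix multiplication. In Section 4 we apply InvMix to private ordinary least squares (DP-OLS). We remove both spectrum-dependent losses from Theorem 2 of Lev et al. (2026b) and extend the guarantee to $\delta=0$.

## 2 Problem Setup and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_M^2=v^\top Mv$, and $\preceq$ for the Loewner order. The extreme eigenvalues of $X^\top X$ are $\lambda^X_{\min}$ and $\lambda^X_{\max}$. The letter $C$ denotes universal constants. The notation $\widetilde O$ hides polylogarithmic factors in $n$, $d$, $\gamma$, the sketch size and the inverse failure probability. Real arithmetic, elementary functions, rounding, and uniform or Gaussian draws have unit cost.

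**Problem Setup.** The rows of $X$ satisfy $\|x_i\|\le1$. For a ridge $\gamma\ge1$, put
$$A=X^\top X+\gamma I,\qquad \ell_i=x_i^\top A^{-1}x_i\le\frac1\gamma,\qquad d_\gamma=\sum_i\ell_i\le\min\Big\{\mathrm{rank}(X),\frac n\gamma\Big\}.$$
We seek a private matrix $W\in\mathbb R^{k\times d}$ such that $H=W^\top W/k$ satisfies
$$(1-\chi)A^{-1}\preceq H\preceq(1+\chi)A^{-1}.\tag{1}$$
Thus $W$ is a preconditioner that can be applied in $O(kd)$ time. Section 3 explains how to convert it into a sketch of $A$ itself.

### 2.1 Differential Privacy

Two datasets are *neighbors* if one is obtained from the other by zeroing a row. For $c>0$ let
$$E_c(P\|Q)=\sup_S\{P(S)-cQ(S)\}=\int(dP-c\,dQ)_+ .$$

**Definition 1** (Dwork et al., 2006; Mironov, 2017). A mechanism is *$(\varepsilon,\delta)$-DP* if its output laws $P,Q$ on any ordered pair of neighbors satisfy $E_{e^\varepsilon}(P\|Q)\le\delta$. The case $\delta=0$ is *pure $\varepsilon$-DP*. The mechanism is *$(\alpha,\rho)$-RDP* if these laws satisfy $D_\alpha(P\|Q):=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha\le\rho$.

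Both $\varepsilon$ and $\rho$ add under adaptive composition. An $(\alpha,\rho)$-RDP mechanism is $(\rho+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP.

**Definition 2.** The pair $(P,Q)$ is *dominated* by $(P',Q')$ if $E_c(P\|Q)\le E_c(P'\|Q')$ for all $c>0$.

Domination survives post-processing and averaging over a common mixing variable. The identities
$$E_c(Q\|P)=1-c+cE_{1/c}(P\|Q),\qquad u^\alpha=\alpha(\alpha-1)\int_0^\infty(u-c)_+c^{\alpha-2}\,dc$$
show that it also holds for the reversed pairs and that it bounds the Rényi divergences.

**Proposition 1** (Dong et al., 2022; Zhu et al., 2022). *Run an adaptive $k$-step mechanism on a fixed ordered pair of datasets. Suppose that, given any earlier outputs, the two laws of each step are dominated by $(P',Q')$. Then the two joint laws are dominated by $(P'^{\otimes k},Q'^{\otimes k})$.*

### 2.2 Differential Privacy via Gaussian Sketches

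The Gaussian sketch with ridge $\gamma$ outputs $k$ independent draws from $\mathcal N(0,A)$. Compare the zero dataset with a dataset that has a single unit row. Only one coordinate of each draw is affected, and after rescaling its two laws are
$$P_\star=\mathcal N\Big(0,\frac\gamma{\gamma+1}\Big),\qquad Q_\star=\mathcal N(0,1).$$
Hence a mechanism dominated by $(P_\star^{\otimes k},Q_\star^{\otimes k})$ has every DP and RDP guarantee of this sketch.

FastMix applies a $k$-row Gaussian sketch to $S_{\mathrm f}X$, where $S_{\mathrm f}$ is a subsampled randomized Hadamard transform with $k_2$ rows. It lifts the spectrum to the level $\gamma(1+2\widetilde m)$, where $\widetilde m$ is a private upper bound on $\max_i\|X^\top S_{\mathrm f}^\top S_{\mathrm f}e_i-x_i\|$. At distortion $\chi$, the available bound on this maximum is $O(\chi\|X\|)$, which can be of order $\chi\sqrt n$.

Let $\gamma>25/8$ and $\Lambda'=\log(3/\delta)$. Theorem 1 of Lev et al. (2026b) gives the running time $O(nd\log n+kk_2d+k_2d^2+d^3)$ and $(\varepsilon,\delta)$-DP with
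$$\varepsilon\le\frac2\omega+\begin{cases}\frac{25k}{32\gamma^2}+2\sqrt{\frac{25k\Lambda'}{32\gamma^2}}&\text{if }\Lambda'\le\big(\frac{8\gamma}{25}-1\big)^2\frac{25k}{32\gamma^2},\\[4pt]\frac k{4\gamma}+\frac{25\Lambda'}{8\gamma-25}&\text{otherwise.}\end{cases}\tag{2}$$
The term $2/\omega$ pays for two auxiliary private estimates.

## 3 The Inverse Mixing Mechanism for Differential Privacy

We begin with a single output row. A *sampling rule* is a function $\pi:\mathbb R^d\to[0,p]$, where $0<p\le1$. The mechanism $\mathcal M_\pi$ puts each index $i$ in a secret set $S$ independently with probability $\pi(x_i)$, and outputs
$$z\sim\mathcal N(0,\widehat A^{-1}),\qquad\widehat A=\gamma I+\sum_{i\in S}\frac{x_ix_i^\top}{\pi(x_i)}.\tag{3}$$

**Lemma 1.** *Let $X'$ be $X$ with one row zeroed, and let $P,Q$ be the laws of $\mathcal M_\pi(X),\mathcal M_\pi(X')$. Then $(P,Q)$ is dominated by $(P_\star,Q_\star)$, and*
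$$1-p\le\frac{dP}{dQ}\le\sqrt{1+1/\gamma}.$$

**Proof Sketch.** In the Gaussian sketch an extra record increases the covariance, so the likelihood ratio is unbounded above. In (3) it decreases the covariance, so the ratio is bounded above. The record is left out with probability at least $1-p$, which bounds the ratio below. For domination, we show that the ratio crosses that of $(P_\star,Q_\star)$ only once. See Appendix B.1.

Lemma 1 holds for every sampling rule. The rule may therefore be chosen from earlier outputs at no cost in privacy, even if those outputs are inaccurate.

> **Algorithm 1: InvMix**
>
> **Input:** $X$; sizes $1\le r\le k$; parameters $\gamma\ge1$, $p\in(0,1]$, $L,\tau>0$.
>
> 1. Let $\pi_0\equiv p$. For $j=1,\dots,r$, draw $z_j\sim\mathcal M_{\pi_0}(X)$ and round it to the nearest point $\bar z_j\in\tau\mathbb Z^d$.
> 2. If $r<k$, let $\pi_1(x)=\min\{p,\ L\sum_{j\le r}(x^\top\bar z_j)^2\}$. For $j=r+1,\dots,k$, draw $z_j\sim\mathcal M_{\pi_1}(X)$ and round it in the same way.
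>
> **Output:** the matrix $W$ with rows $\bar z_1^\top,\dots,\bar z_k^\top$.

The implementation never computes $z_j$ exactly. It runs an iterative solver until the rounded vector $\bar z_j$ is certified, so solver error does not enter the privacy analysis.

**Theorem 1.** *There is a universal constant $c_0$ such that the following hold.*

1. *For all parameter values, InvMix has every DP and RDP guarantee of the $k$-row Gaussian sketch with ridge $\gamma$. In particular, it is $\big(\alpha,\frac{k\alpha}{4\gamma(\gamma+1-\alpha)}\big)$-RDP for $1<\alpha<\gamma+1$, and for every $\delta\in(0,1)$ it is $(\varepsilon,\delta)$-DP with*
$$\varepsilon=\frac k{4\gamma^2}+\frac{\sqrt{k\log(1/\delta)}+\log(1/\delta)}\gamma.\tag{4}$$
*If $p<1$, it is also pure $\varepsilon_0$-DP with $\varepsilon_0=k\max\{\log\frac1{1-p},\frac1{2\gamma}\}$.*

2. *Let $\chi,\varrho\in(0,\frac12]$, and set*
$$L=\frac{c_0\log(k/\varrho)}{\chi^2},\qquad\tau=\frac\chi{c_0\sqrt{d(n+\gamma)}},\qquad r_0=\min\{k,\lceil c_0\log(n/\varrho)\rceil\}.$$
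*Take $r\in\{r_0,k\}$, and assume one of the following:*

   - *(A) $k\chi^2\ge c_0(d+\log(1/\varrho))$ and $p\ge\min\{1,L/\gamma\}$;*
   - *(B) $k\chi^2\ge c_0(d+\log^2(1/\varrho))$ and $p\ge c_0/(\chi\gamma)$.*

   *Then for every $X$, with probability at least $1-\varrho$, the output satisfies (1) and the running time is*
$$\widetilde O\big((1+kp)N+kd\big)\ \text{ if }r=k,\qquad\widetilde O\big(N+kd(1+d_\gamma/\chi^2)\big)\ \text{ if }r=r_0.$$

**Proof Sketch.** Privacy follows from Lemma 1 and composition. Under (A), every $\widehat A$ is close to $A$. Under (B), the subsamples can be too small for this. We show that $\widehat A^{-1}$ is nevertheless nearly unbiased and has light tails, which suffices for the average over $k$ rows.

For the running time, a uniformly sampled record has squared norm at most $1/p\le\gamma$ after reweighting. Coordinate descent then needs only logarithmically many passes over each subsample. See Appendix B.

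**Pure Privacy.** The product $kp$ controls both the pure privacy loss and the expected number of subsamples containing a given record. So a small privacy loss also makes the mechanism fast.

**Corollary 1.** *Let $\varepsilon\in(0,1]$ and $\chi,\varrho\in(0,\frac12]$. There is a pure $\varepsilon$-DP mechanism that, with probability at least $1-\varrho$, satisfies (1) with*
$$\gamma=O\Big(\frac{d+\log^2(1/\varrho)}{\chi^3\varepsilon}\Big)\qquad\text{in time}\qquad\widetilde O(N+d^2/\chi^2).$$

*Proof.* Take the least $k$ allowed by (B), and set $r=k$, $p=\varepsilon/(2k)$ and $\gamma=c_0/(\chi p)$. Then $\varepsilon_0\le2kp=\varepsilon$. ∎

For constant $\chi$ and $\varrho$, this ridge is optimal regardless of running time. The proof, in Appendix C, is the standard packing argument (Hardt and Talwar, 2010).

**Proposition 2.** *Let $n\ge d/\varepsilon$ and $\chi\in(0,\frac12]$. If a pure $\varepsilon$-DP mechanism satisfies (1) with probability at least $\frac12$ on every dataset, then $\lceil6\chi\gamma\rceil\ge(d/16-2)/\varepsilon$.*

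**Recovering a Sketch of $X$.** In $O(kd^2)$ further operations one can form $Z=kW(W^\top W)^{-1}$. Under (1), the matrix $Z^\top Z/k=H^{-1}$ is within a factor $1\pm2\chi$ of $A$.

The ridge can also be reduced afterwards. For any $\nu\ge\max\{0,\gamma-\lambda^X_{\min}\}$ we have $A\preceq2(X^\top X+\nu I)$. Hence $H^{-1}-(\gamma-\nu)I$ is within a factor $1\pm4\chi$ of $X^\top X+\nu I$. In particular, when $\lambda^X_{\min}\ge\gamma$ we approximate $X^\top X$ itself.

**Comparison to FastMix.** At equal $k$ and $\gamma$, the bound (4) is below (2), even without the term $2/\omega$. To see this, write $\Lambda=\log(1/\delta)$.

- In the first case of (2), $\Lambda\le2k/25$. So $\sqrt{k\Lambda}+\Lambda\le1.3\sqrt{k\Lambda}$, while $2\sqrt{25/32}>1.7$.
- In the second case, $\sqrt{k\Lambda}\le k/8+2\Lambda$ and $\gamma\ge2$ bound (4) by $k/(4\gamma)+3\Lambda/\gamma$.

At the same time, the ridge drops from $\gamma(1+2\widetilde m)$ to $\gamma$. In the running time, $nd$ becomes $N$ and the terms $k_2d^2+d^3$ disappear. The remaining term $kk_2d$, in which $k_2\gtrsim\mathrm{rank}(X)/\chi^2$, becomes $kd(1+d_\gamma/\chi^2)$, and only $kd$ in Corollary 1.

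**Comparison to Existing Literature.** For $\pi\equiv1$ and without rounding, $(W^\top W)^{-1}$ is an inverse-Wishart sample, whose approximate privacy was proved by Sheffet (2019). Ghazi et al. (2024) observed that subsampling turns a one-sided likelihood bound into pure DP, and the two-sided bound in Lemma 1 is an instance of their principle. Using a separate leverage score sample for each row follows the non-private LESS embeddings of Dereziński et al. (2021). Estimating the scores by random probes follows Spielman and Srivastava (2011).

Our contributions are the mechanism (3), its exact domination, and its accuracy at the rate $p=O(1/\gamma)$. That rate is what yields the optimal pure-DP ridge.

## 4 Application: Fast DP-OLS

Each record now has a response with $|y_i|\le C_Y$, and neighbors differ by zeroing a pair $(x_i,y_i)$. Let $\theta^*$ be the minimum-norm minimizer of $\|Y-X\theta\|^2$.

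As in Lev et al. (2026a, 2026b), we combine a private Hessian with noisy gradients. We also halve the ridge at each step, as in path-following Newton methods (Marteau-Ferey et al., 2019). This keeps the iterates bounded and makes the privacy costs summable.

> **Algorithm 2: Path-following InvMix**
>
> **Input:** $(X,Y)$, $C_Y$, $\gamma$, and the sketch parameters and noise laws of Appendix D.
>
> 1. Set $J=\lceil\log_2n\rceil$, $\gamma_j=2^j\gamma$ and $\widehat\theta_{J+1}=0$.
> 2. For $j=J,\dots,0$, run InvMix with ridge $\gamma_j$ to get $H_j$ in factored form, draw noise $\zeta_j$, and set
> $$\widehat\theta_j=\widehat\theta_{j+1}+H_j\Big(X^\top(Y-X\widehat\theta_{j+1})-\gamma_j\widehat\theta_{j+1}+(C_Y+\|\widehat\theta_{j+1}\|)\zeta_j\Big).$$
>
> **Output:** $\widehat\theta_0$.

**Theorem 2.** *Let $\varepsilon\in(0,1]$, $\delta\in[0,\frac12]$ and $\varrho\in(0,\frac12]$. For a sufficiently large universal constant $c_1$, set*
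$$\gamma=\frac{c_1}\varepsilon\cdot\begin{cases}d+\log^2(1/\varrho)&\text{if }\delta=0,\\[2pt]\sqrt{\big(d+\log\frac1{\varrho\delta}\big)\log\frac1\delta}&\text{if }\delta>0.\end{cases}$$
*Then Algorithm 2 is $(\varepsilon,\delta)$-DP. With probability at least $1-\varrho$,*
$$\|Y-X\widehat\theta_0\|^2-\|Y-X\theta^*\|^2\le\frac{4\gamma^2(C_Y+\|\theta^*\|)^2}{\lambda^X_{\min}+\gamma},$$
*and the running time is $\widetilde O(N+d^2)$ if $\delta=0$ and $\widetilde O(N+d^2+d^2d_\gamma)$ if $\delta>0$.*

**Proof Sketch.** Each step shrinks the distance to the current ridge solution by a factor of four. This absorbs both the noise and the movement of that solution. See Appendix D.

Theorem 2 of Lev et al. (2026b) has two further losses. It carries an inflation factor $1+\overline m\ge\chi\sqrt{\lambda^X_{\max}}$. It also replaces $d$ by $\max\{d,g^X\}$, in both the risk and the running time, where
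$$g^X=\Big(\varepsilon d\,(\lambda^X_{\max}-\lambda^X_{\min})\big/\sqrt{\log(1/\delta)}\Big)^{2/3}.$$
The second loss is present even for the dense method of Lev et al. (2026a). Both can grow polynomially in $n$, and neither appears above.

For $\delta>0$, our risk bound has the form achieved by AdaSSP (Wang, 2018), which forms the Gram matrix. Objective perturbation can also be run with a nearly linear number of gradient evaluations (Bassily et al., 2019). It needs a Lipschitz bound, which for least squares means a prior bound on the parameter norm. Algorithm 2 needs no knowledge of $\|\theta^*\|$ or of the spectrum.

## 5 Discussion and Future Work

Sketching the inverse lets one operation, subsampling, provide both speed and pure privacy. InvMix does give up two features of FastMix. Its subsamples must remain secret, whereas $S_{\mathrm f}$ may be public. Its running time is also random and depends on the data, and our privacy guarantee covers only the output. We have not evaluated it experimentally.

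Two questions remain open. The pure-DP ridge scales as $\chi^{-3}$ in Corollary 1, while Proposition 2 requires only $\chi^{-1}$. We also do not know whether time $\widetilde O(N+d^2)$ is possible at the smaller ridge, of order $\sqrt d$, that approximate DP allows.

## References

- R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.*; arXiv:1012.0294.
- R. Bassily, V. Feldman, K. Talwar, A. Thakurta (2019). Private stochastic convex optimization with optimal rates. *NeurIPS*.
- J. Blocki, A. Blum, A. Datta, O. Sheffet (2012). The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*.
- M. Dereziński, Z. Liao, E. Dobriban, M. Mahoney (2021). Sparse sketches with small inversion bias. *COLT*.
- J. Dong, A. Roth, W. Su (2022). Gaussian differential privacy. *JRSS B*.
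- T. d'Orsi, G. Novikov (2026). On purely private covariance estimation. *ALT*.
- T. d'Orsi, G. Novikov, W. McKelvie (2026). Settling pure differentially private covariance estimation. arXiv:2612.11336.
- C. Dwork, F. McSherry, K. Nissim, A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon (2024). Individualized privacy accounting via subsampling with applications in combinatorial optimization. arXiv:2405.18534.
- M. Hardt, K. Talwar (2010). On the geometry of differential privacy. *STOC*.
- S. Karlin, A. Novikoff (1963). Generalized convex inequalities. *Pacific J. Math.*
- B. Laurent, P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*
- O. Lev et al. (2025). The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. *NeurIPS*.
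- O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, A. Wilson (2026a). Near-optimal private linear regression via iterative Hessian mixing. arXiv:2601.07545.
- O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, A. Wilson (2026b). The fast mixing mechanism for differential privacy. arXiv:2605.30600.
- D. Leventhal, A. Lewis (2010). Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.*
- U. Marteau-Ferey, F. Bach, A. Rudi (2019). Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*.
- I. Mironov (2017). Rényi differential privacy. *CSF*.
- G. Papandreou, A. Yuille (2010). Gaussian sampling by local perturbations. *NeurIPS*.
- O. Sheffet (2017). Differentially private ordinary least squares. *ICML*.
- O. Sheffet (2019). Old techniques in differentially private linear regression. *ALT*.
- D. Spielman, N. Srivastava (2011). Graph sparsification by effective resistances. *SIAM J. Comput.*
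- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- J. Upadhyay (2014). Randomness efficient fast-Johnson–Lindenstrauss transform with applications in differential privacy and compressed sensing. arXiv:1410.2470.
- Y.-X. Wang (2018). Revisiting differentially private linear regression. *UAI*.
- Y. Zhu, J. Dong, Y.-X. Wang (2022). Optimal accounting of differential privacy via characteristic function. *AISTATS*.

## Appendix A. Concentration Inequalities

**Fact 1** (matrix Bernstein; Tropp, 2012). Let $v_i\in\mathbb R^d$ satisfy $\sum_iv_iv_i^\top\preceq I$. Let $b_i\sim\mathrm{Ber}(q_i)$ be independent, with $\|v_i\|^2/q_i\le R$. For $0<u\le1$,
$$\Pr\Big(\Big\|\sum_i(b_i/q_i-1)v_iv_i^\top\Big\|>u\Big)\le2d\,e^{-u^2/(3R)}.$$

**Fact 2** (Laurent and Massart, 2000). Let $V=\sum_ia_i(g_i^2-1)$, where $a_i\ge0$ and the $g_i$ are independent standard normals. Each of the events $V>2\|a\|\sqrt t+2\|a\|_\infty t$ and $V<-2\|a\|\sqrt t$ has probability at most $e^{-t}$. In particular, $w\sim\mathcal N(0,\Sigma)$ satisfies $\|w\|^2\le2\operatorname{tr}\Sigma+3t\|\Sigma\|$ with probability at least $1-e^{-t}$.

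**Fact 3** (Adamczak et al., 2011, Theorem 1). Let $D\le k$ and $\psi,K\ge1$. Let $w_1,\dots,w_k\in\mathbb R^D$ be independent, not necessarily identically distributed. Assume that $\mathbb Ee^{|u^\top w_j|/\psi}\le2$ for all unit $u$, and that $\|w_j\|\le K(Dk)^{1/4}$ almost surely. Then, for a universal $c>0$, with probability at least $1-2e^{-c\sqrt D}$,
$$\Big\|\sum_j\big(w_jw_j^\top-\mathbb Ew_jw_j^\top\big)\Big\|\le C(\psi+K)^2\sqrt{Dk}.$$

## Appendix B. Proof of Theorem 1

### B.1 Proof of Lemma 1

Let $x$ be the zeroed row and $q=\pi(x)$. If $x=0$ or $q=0$, then $P=Q$ and both claims are immediate. Otherwise, condition on the sampling decisions for the other rows, which have the same law under $X$ and $X'$. It suffices to prove both claims conditionally.

Let $M\succeq\gamma I$ be the matrix $\widehat A$ formed from those other rows. The conditional laws are
$$Q=\mathcal N(0,M^{-1}),\qquad P=(1-q)Q+q\,\mathcal N\big(0,(M+xx^\top/q)^{-1}\big).$$
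Put $t=1/\gamma$ and $s=x^\top M^{-1}x\in(0,t]$. Under $Q$, the variable $g=x^\top z/\sqrt s$ is standard normal. With $w=e^{-tg^2/2}\in(0,1]$, the matrix determinant lemma gives
$$\frac{dP}{dQ}(z)=R(w):=1-q+q\sqrt{1+s/q}\;w^{s/(qt)},\qquad\frac{dP_\star}{dQ_\star}(g)=R_\star(w):=\sqrt{1+t}\;w.$$
The function $R$ is increasing, and $R(0)=1-q\ge1-p$. Concavity of the square root gives $R(1)\le\sqrt{1+s}\le\sqrt{1+t}$. This proves the two-sided bound.

For domination we use the cut criterion of Karlin and Novikoff (1963). The function $h=R-R_\star$ is either convex or concave on $[0,1]$, and $h(0)\ge0\ge h(1)$. If it is convex, $\{h\le0\}$ is an interval containing $1$. If it is concave, $\{h\ge0\}$ is an interval containing $0$. In both cases there is $w_0$ with $h\ge0$ on $[0,w_0)$ and $h\le0$ on $(w_0,1]$.

Both likelihood ratios have mean one, so $\mathbb Eh(w)=0$. Therefore $\mathbb E[h(w)\mathbf 1_{w>u}]\le0$ for every $u$. For $c>0$, the event $\{R(w)>c\}$ has the form $\{w>u\}$, and so
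$$E_c(P\|Q)=\mathbb E[(R-c)\mathbf 1_{w>u}]\le\mathbb E[(R_\star-c)\mathbf 1_{w>u}]\le E_c(P_\star\|Q_\star).\qquad∎$$

### B.2 An Auxiliary Lemma

The next lemma controls $\widehat A^{-1}$ without any logarithmic oversampling.

**Lemma 2.** *Let $M_0\succeq\gamma I$, $\|x_i\|\le1$ and $\kappa:=1/(p\gamma)\le1$. Let $\widehat A=M_0+\sum_ib_ix_ix_i^\top/p$ with independent $b_i\sim\mathrm{Ber}(p)$, and let $\bar A=\mathbb E\widehat A$.*

*(a) For every $v$ and every integer $q\ge1$,*
$$\mathbb E\,v^\top\widehat A^{-1}v\ge v^\top\bar A^{-1}v,\qquad\mathbb E(v^\top\widehat A^{-1}v)^q\le\big((1+(q+1)\kappa)\,v^\top\bar A^{-1}v\big)^q.$$

*(b) Let $t\ge\log(3d)$ and $K=26t$. With probability at least $1-2e^{-t}$,*
$$\bar A/K\preceq\widehat A\preceq K\bar A\qquad\text{and}\qquad\operatorname{tr}(\bar A\widehat A^{-1})\le8d+2Kt.$$

*Proof.* Let $b\sim\mathrm{Ber}(p)$. Suppose that a function $\Phi$ and a number $c>0$ satisfy
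$$\mathbb E\,\Phi(M+bxx^\top/p)\le\Phi(M+cxx^\top)\quad\text{for all }M\succeq M_1\text{ and }\|x\|\le1.\tag{5}$$
Replacing the random summands one at a time then gives
$$\mathbb E\,\Phi\Big(M_1+\sum_ib_ix_ix_i^\top/p\Big)\le\Phi\Big(M_1+c\sum_ix_ix_i^\top\Big).\tag{6}$$
We apply this with $M_1\succeq\gamma I$ to functions of $F(M)=\operatorname{tr}(BM^{-1})$, where $B\succeq0$. Put $\ell=x^\top M^{-1}x$ and $a=x^\top M^{-1}BM^{-1}x$. Then $\ell/p\le\kappa$, and the Sherman–Morrison formula gives
$$F(M+xx^\top/p)=F(M)-\Delta,\quad\Delta:=\frac{a/p}{1+\ell/p},\qquad F(M+cxx^\top)\ge F(M)-ca.$$

(a) The first inequality is Jensen's. For the second, assume $v\ne0$ and take $B=vv^\top$, $M_1=M_0$, $\Phi=F^q$ and $c=1/(1+(q+1)\kappa)$. Write $F=F(M)$. Cauchy–Schwarz gives $a\le F\ell$. Hence $s=\Delta/F$ lies in $[0,1)$, and
$$\frac{ps}{1+qs}=\frac{a/F}{1+\ell/p+qa/(pF)}\ge\frac{ca}F.$$
Since $(1-s)^q\le1/(1+qs)$,
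$$\mathbb E\,\Phi(M+bxx^\top/p)=F^q\big[1-p+p(1-s)^q\big]\le F^q\Big[1-\frac{pqs}{1+qs}\Big]\le F^q-qF^{q-1}ca.$$
By convexity of $y\mapsto y^q$, the right side is at most $F(M+cxx^\top)^q$. So (5) holds. The claim follows from (6), because $M_0+c\sum_ix_ix_i^\top\succeq c\bar A$.

(b) Let $A_+=\bar A+24t\gamma I$. Apply Fact 1 with $v_i=A_+^{-1/2}x_i$, $R=1/(24t)$ and $u=1/2$. Except with probability $2de^{-2t}\le e^{-t}$,
$$-A_+/2\preceq\widehat A-\bar A\preceq A_+/2.$$
Both $\widehat A$ and $\bar A$ are at least $\gamma I$. So this event implies $\bar A\preceq(2+24t)\widehat A$ and $\widehat A\preceq(\frac32+12t)\bar A$, which gives the first claim.

For the trace, take $B=\bar A$, $M_1=M_0+\bar A/K$, $\Phi=e^{F/K}$ and $c=1/4$. For $M\succeq M_1$ we have $a\le K\ell$, so $\Delta\le K$. Also $p\Delta\ge a/2$. Using $1-e^{-y}\ge y/2$ on $[0,1]$,
$$\mathbb E\,\Phi(M+bxx^\top/p)=\Phi(M)\big[1-p(1-e^{-\Delta/K})\big]\le\Phi(M)e^{-a/(4K)}\le\Phi(M+xx^\top/4).$$
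By (6), $\mathbb E\,\Phi(\widehat A+\bar A/K)\le\Phi(\bar A/4)=e^{4d/K}$. Markov's inequality gives $F(\widehat A+\bar A/K)\le4d+Kt$ except with probability $e^{-t}$. On the first event, $\widehat A+\bar A/K\preceq2\widehat A$, and hence $F(\widehat A)\le2F(\widehat A+\bar A/K)$. ∎

### B.3 Differential Privacy

Given the earlier outputs, each row is a rounded draw from $\mathcal M_\pi$ for a fixed rule $\pi\le p$. Lemma 1 and Proposition 1 show that InvMix is dominated by $(P_\star^{\otimes k},Q_\star^{\otimes k})$. The two-sided bound of Lemma 1 and composition give the value of $\varepsilon_0$.

It remains to evaluate the dominating pair. Put $t=1/\gamma$. For $1+\beta t>0$ we have $\mathbb E_{Q_\star}R_\star^\beta=(1+t)^{\beta/2}(1+\beta t)^{-1/2}$. Taking $\beta=\alpha$ and $\beta=1-\alpha$, and differentiating the logarithm in $t$, gives
$$D_\alpha(P_\star\|Q_\star)=\frac\alpha2\int_0^t\frac{s\,ds}{(1+s)(1+\alpha s)},\qquad D_\alpha(Q_\star\|P_\star)=\frac\alpha2\int_0^t\frac{s\,ds}{(1+s)(1-(\alpha-1)s)}.$$
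Both are at most $\frac\alpha{4\gamma(\gamma+1-\alpha)}$, which proves the RDP bound.

Let $U$ be chi-squared with $k$ degrees of freedom. The two log-likelihood ratios of the product pair, each under its numerator law, are distributed as
$$\frac t2U-\frac k2\log(1+t)\qquad\text{and}\qquad\frac k2\log(1+t)-\frac t{2(1+t)}U.$$
Both $t-\log(1+t)$ and $\log(1+t)-t/(1+t)$ are at most $t^2/2$. By Fact 2, each ratio exceeds the right side of (4) with probability at most $\delta$. This proves (4). ∎

### B.4 Accuracy

Put $\eta=\chi/C_1$ for a large constant $C_1$, and then choose $c_0$ large in terms of $C_1$. The constants $C$ below depend on neither. Put $t=\log(300k/\varrho)$. In this subsection and the next, "with high probability" means outside an event of probability at most $\varrho/100$. Fewer than 100 such events are excluded.

Zero rows do not affect $\widehat A$, so we ignore them here. Since $\|A\|\le n+\gamma$, the rounding error satisfies
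$$\|\bar z_j-z_j\|_A\le\eta\le1/10.\tag{7}$$
Call a rule $\pi$ *good* if every row has $\pi(x_i)=p$ or $\pi(x_i)\ge L\ell_i/16$. The rule $\pi_0$ is good.

**Step 1: if $r<k$, then $\pi_1$ is good with high probability.** Fix $i$ and $j\le r$, and let $v=A^{-1}x_i$. Since $\mathbb E\widehat A_j=A$, Markov's inequality gives $v^\top\widehat A_jv\le2\ell_i$ with probability at least $1/2$. On that event, Cauchy–Schwarz gives
$$x_i^\top\widehat A_j^{-1}x_i\ge\frac{(x_i^\top v)^2}{v^\top\widehat A_jv}\ge\frac{\ell_i}2.$$
A standard normal exceeds $1/2$ in absolute value with probability more than $1/2$. So $|x_i^\top z_j|\ge\sqrt{\ell_i/8}$ with probability at least $1/4$. By (7), this implies $|x_i^\top\bar z_j|\ge\sqrt{\ell_i}/4$. Hence $\pi_1$ fails to be good with probability at most $n(3/4)^r\le\varrho/100$.

**Step 2: one block of rows.** Fix a good rule $\pi$, and consider at most $k$ independent draws $z_j\sim\mathcal M_\pi(X)$. Put $w_j=A^{1/2}z_j$ and $\Sigma_j=A^{1/2}\widehat A_j^{-1}A^{1/2}$, so that $w_j\sim\mathcal N(0,\Sigma_j)$ given $\widehat A_j$. We show that, outside at most three excluded events,
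$$\Big\|\sum_j(w_jw_j^\top-I)\Big\|\le C\eta k,\qquad\frac A{52t}\preceq\widehat A_j\preceq52tA\quad\text{for all }j.\tag{8}$$

*Under (A).* Every row with $\pi(x_i)<1$ has $\ell_i/\pi(x_i)\le16/L$. Apply Fact 1 to these rows with $v_i=A^{-1/2}x_i$. Since $2kd\,e^{-\eta^2L/48}\le\varrho/100$, with high probability $(1-\eta)A\preceq\widehat A_j\preceq(1+\eta)A$ for all $j$. In particular, $\|\Sigma_j-I\|\le2\eta$.

Condition on these matrices. For a unit vector $u$, the form $u^\top\sum_j(w_jw_j^\top-\Sigma_j)u$ is as in Fact 2, with weights at most $2$. Take a union bound over a $\frac14$-net of the sphere of size at most $9^d$. With high probability, the operator norm of this sum is at most $C(\sqrt{kD}+D)\le\eta k$, where $D=d+\log(1/\varrho)$. This proves (8).

*Under (B).* First reveal, for all $j$, the sampling decisions of the rows with $\pi(x_i)<p$. Let $\bar A_j$ be the conditional mean of $\widehat A_j$. As above, Fact 1 gives $(1-\eta)A\preceq\bar A_j\preceq(1+\eta)A$ for all $j$ with high probability. Condition on such an outcome. The draws remain independent, and Lemma 2 applies to each of them with $\kappa\le\chi/c_0\le\eta$.

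Lemma 2(a) with $q=1$ gives $\|\mathbb Ew_jw_j^\top-I\|\le C\eta$. For a unit vector $u$ and any $q\ge1$, it gives
$$\mathbb E(u^\top w_j)^{2q}=(2q-1)!!\;\mathbb E(u^\top\Sigma_ju)^q\le q^q\big(2(q+2)\big)^q\le(6q^2)^q.$$
So the exponential moment condition of Fact 3 holds with $\psi=C$.

Lemma 2(b) and Fact 2 show that, for each $j$ and except with probability $3e^{-t}=\varrho/(100k)$, the second part of (8) holds and
$$\|w_j\|^2\le b:=C(d+t^2).$$
Let $w_j'=w_j\mathbf 1\{\|w_j\|^2\le b\}$. With high probability, $w_j'=w_j$ for all $j$. By Cauchy–Schwarz and the fourth moment bound,
$$\|\mathbb Ew_j'w_j'^\top-\mathbb Ew_jw_j^\top\|\le C/\sqrt k\le\eta.$$

Choose $D=\lceil d+C\log^2(1/\varrho)\rceil$ so that $2e^{-c\sqrt D}\le\varrho/100$. Condition (B) gives $D\le\eta^2k$. Since $\log^2k\le C\sqrt k$, we also have $b\le C\sqrt{Dk}$. Pad the $w_j'$ with zero coordinates to dimension $D$, and add zero vectors until there are $k$ of them. Fact 3 now gives, with high probability,
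$$\Big\|\sum_j\big(w_j'w_j'^\top-\mathbb Ew_j'w_j'^\top\big)\Big\|\le C\sqrt{Dk}\le C\eta k.$$
Together these bounds prove (8).

**Step 3: conclusion.** Apply Step 2 to the first $r$ draws. Then apply it to the remaining draws, conditionally on the first $r$. This gives $\|k^{-1}\sum_{j\le k}w_jw_j^\top-I\|\le C\eta$. By (7), rounding changes the matrix with rows $w_j^\top/\sqrt k$ by at most $\eta$ in operator norm. So all singular values of $WA^{1/2}/\sqrt k$ lie in $[1-C\eta,1+C\eta]$. For large $C_1$, this is (1). ∎

### B.5 Runtime Complexity

**Sampling.** Within a block, we generate the indices $j$ at which a given record is selected by geometric skips. All subsamples are thus produced in time linear in $n+k$ plus their total size.

Consider a subsample of size $m$, and let $B\in\mathbb R^{m\times d}$ have the rows $v_i^\top=x_i^\top/\sqrt{\pi(x_i)}$. Following Papandreou and Yuille (2010), draw standard Gaussian vectors $g,\xi$ and put
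$$h=B^\top g+\sqrt\gamma\,\xi\sim\mathcal N(0,\widehat A).$$
Then $z=\widehat A^{-1}h$ has the law (3). If $m=0$, then $z=h/\gamma$, so assume $m\ge1$.

**Certified rounding.** For an approximate solution $\tilde z$, the computable quantity $e=\|\widehat A\tilde z-h\|/\gamma$ bounds $\|\tilde z-z\|$. We stop once every coordinate of $\tilde z$ is farther than $e$ from $\tau(\mathbb Z+\frac12)$. At that point $\tilde z$ and $z$ have the same rounding.

Both solvers below converge almost surely, and $z$ almost surely avoids the rounding boundaries. So the implementation outputs exactly $\bar z$ with probability one. The events excluded in this subsection affect only the running time.

Let $\beta=\tau\varrho/(400kd)$. For a boundary point $y>0$, the interval $[y-\beta,y+\beta]$ is the right end of $[y+\beta-\tau/2,\,y+\beta]$. These longer intervals are disjoint, and a centered Gaussian density decreases on each of them. By symmetry, a coordinate of $z$ is therefore within $\beta$ of a boundary with probability at most $4\beta/\tau$. With high probability, then, every solve stops once $e\le\beta/2$.

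Put $T=\lceil C\log(nk\gamma/(\beta\varrho))\rceil=\widetilde O(1)$.

**The first $r$ rows.** Let $G=\gamma I_m+BB^\top$ and $a^*=G^{-1}Bh$. The Woodbury identity gives $z=(h-B^\top a^*)/\gamma$. Starting from $a=0$, repeatedly minimize $\|a-a^*\|_G^2$ along a uniformly random coordinate (Leventhal and Lewis, 2010), while maintaining $\tilde z=(h-B^\top a)/\gamma$. Since $(G(a-a^*))_i=\gamma(a_i-v_i^\top\tilde z)$, a step on coordinate $i$ costs $O(1+\mathrm{nnz}(x_i))$.

Under either (A) or (B) we have $p\gamma\ge1$, so $G_{ii}\le2\gamma$. Since $G\succeq\gamma I$, the expected decrease in one step is
$$\frac1m\sum_i\frac{(G(a-a^*))_i^2}{G_{ii}}\ge\frac{\|G(a-a^*)\|^2}{2\gamma m}\ge\frac{\|a-a^*\|_G^2}{2m}.$$
Initially $\|a^*\|_G^2\le\|h\|^2$, and $\mathbb E\|h\|^2\le n+\gamma d$. Moreover, $\|\widehat A\|\le\gamma(1+n)$ gives $e\le(1+n)\|a-a^*\|_G$. After $T$ passes of $2m$ steps each,
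$$\mathbb E[e^2]\le(1+n)^2(n+\gamma d)\exp(-T).$$
We test the stopping rule once per pass. By Markov's inequality, all $r$ solves stop within $T$ passes with high probability.

By Chernoff bounds, with high probability each coordinate is visited $O(T)$ times per solve, and each record lies in $O(rp+T)$ subsamples. These rows therefore cost
$$\widetilde O\big((1+rp)N+rd\big).$$
This proves the bound for $r=k$. For $r=r_0$, the cost is $\widetilde O(N+d)$.

**The remaining rows.** Let $r=r_0<k$. Evaluating $\pi_1$ on all records costs $O(rN)$. For $j\le r$, (8) gives $\operatorname{tr}(X\widehat A_j^{-1}X^\top)\le52t\,d_\gamma$. So Fact 2 gives $\|Xz_j\|^2\le Ct^2d_\gamma$ for all $j\le r$ with high probability. By (7), $\|X(\bar z_j-z_j)\|^2\le d_\gamma$. Hence
$$\sum_i\pi_1(x_i)\le L\sum_{j\le r}\|X\bar z_j\|^2=\widetilde O(d_\gamma/\chi^2).$$
By a Chernoff bound, with high probability every remaining subsample has at most $\bar m=\widetilde O(1+d_\gamma/\chi^2)$ records.

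Factor $\widehat A_{r+1}$ once, using the Woodbury identity if its subsample has fewer than $d$ records. This costs $O(\bar md\min\{\bar m,d\})=O(k\bar md)$, since $k\ge d$. Each later solve with $\widehat A_{r+1}$ costs $O(\bar md)$.

Use this matrix to precondition conjugate gradients for every remaining system. By (8), the preconditioned condition number is at most $(52t)^4$. So $O(t^2T)$ iterations reduce $\|\tilde z-z\|_{\widehat A}$ by a factor $\exp(-T)$. The initial squared error $\|z\|^2_{\widehat A}$ has mean $d$, and
$$e^2\le52t(n+\gamma)\|\tilde z-z\|^2_{\widehat A}.$$
With high probability, all solves therefore stop within $\widetilde O(1)$ iterations. Each iteration costs $O(\bar md)$, so these rows cost $\widetilde O(N+k\bar md)$ in total. ∎

## Appendix C. Proof of Proposition 2

Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product exceeding $\frac12$ in absolute value with probability at most $2e^{-d/8}$. Hence there are $J=\lfloor e^{d/16}\rfloor$ unit vectors $u_a$ with $|u_a^\top u_b|\le\frac12$ for $a\ne b$.

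Let $m=\lceil6\chi\gamma\rceil$. If $m>n$, the claim follows from $n\ge d/\varepsilon$. Otherwise, let $X_a$ consist of $m$ copies of $u_a$ and $n-m$ zero rows, and put $A_a=X_a^\top X_a+\gamma I$. With $\mu=m/\gamma\ge6\chi$,
$$\gamma\,u_a^\top A_a^{-1}u_a=\frac1{1+\mu},\qquad\gamma\,u_a^\top A_b^{-1}u_a\ge\frac{1+3\mu/4}{1+\mu}\quad(b\ne a).$$
Since $(1-\chi)(1+3\mu/4)>1+\chi$, no matrix $H$ satisfies (1) for two of these datasets.

Each $X_a$ is $m$ steps from the zero dataset. On the zero dataset, each of the $J$ disjoint success events therefore has probability at least $e^{-\varepsilon m}/2$. Thus $\varepsilon m\ge\log(J/2)\ge d/16-2$. ∎

## Appendix D. Proof of Theorem 2

Put $\varrho_j=2^{-j-2}\varrho$ and $D_j=d+\log(1/\varrho_j)$. At level $j$, run InvMix with $\chi=\frac14$ and failure probability $\varrho_j$, using the least sketch size $k_j$ allowed by the condition chosen below.

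- If $\delta=0$, use (B) with $p_j=4c_0/\gamma_j$ and $r=k_j$. For large $c_1$ we have $p_j\le\frac12$. Let $\zeta_j$ have density proportional to $e^{-\|\zeta\|/s_j}$, where $s_j=\gamma_j/(20D_j)$.
- If $\delta>0$, use (A) with $p_j=1$ and $r=r_0$. Let $\zeta_j\sim\mathcal N(0,s_j^2I)$, where $s_j=\gamma_j/(20\sqrt{D_j})$.

### D.1 Differential Privacy

Given the earlier releases, $\widehat\theta_{j+1}$ is fixed. Zeroing one record changes $X^\top(Y-X\widehat\theta_{j+1})$ by at most $C_Y+\|\widehat\theta_{j+1}\|$ in norm. So the noisy gradient is pure $(1/s_j)$-DP in the first case and $(\alpha,\alpha/(2s_j^2))$-RDP in the second.

If $\delta=0$, Theorem 1 bounds the total privacy loss by
$$\sum_j\Big(2k_jp_j+\frac1{s_j}\Big)\le\frac{O(d+\log^2(1/\varrho))}\gamma\sum_{j\ge0}\frac{(j+1)^2}{2^j}\le\varepsilon.$$

If $\delta>0$, take $\alpha=1+2\log(1/\delta)/\varepsilon$, which is at most $1+\gamma/2$. The total Rényi divergence is at most
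$$\sum_j\Big(\frac{k_j\alpha}{2\gamma_j^2}+\frac\alpha{2s_j^2}\Big)\le\frac{O(\alpha(d+\log(1/\varrho)))}{\gamma^2}\sum_{j\ge0}\frac{j+1}{4^j}\le\frac\varepsilon2.$$
The conversion to $(\varepsilon,\delta)$-DP adds $\varepsilon/2$.

### D.2 Excess Empirical Risk

For either noise law, $\|\zeta_j\|\le\gamma_j/10$ except with probability $\varrho_j$. In the Gaussian case this is Fact 2. In the other case, $\|\zeta_j\|/s_j$ has the Gamma$(d,1)$ law, whose tail at $y$ is at most $2^de^{-y/2}$. Since $2\sum_j\varrho_j\le\varrho$, we may assume that these bounds and the conclusions of Theorem 1 hold at every level.

Write
$$A_j=X^\top X+\gamma_jI,\quad\theta_j=A_j^{-1}X^\top Y,\quad\mu_j=\lambda^X_{\min}+\gamma_j,\quad R=C_Y+\|\theta^*\|,\quad b_j=\frac{\gamma_jR}{\sqrt{\mu_j}}.$$
Then $\|\theta_j\|\le\|\theta^*\|$ and $b_{j+1}\le2b_j$. Also $\theta_j-\theta_{j+1}=\gamma_jA_j^{-1}\theta_{j+1}$, so $\|\theta_j-\theta_{j+1}\|_{A_j}\le b_j$.

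We prove by downward induction that $\|\widehat\theta_j-\theta_j\|_{A_j}\le b_j$. At $j=J+1$, the left side is at most $nC_Y/\sqrt{\mu_{J+1}}\le b_{J+1}$.

Assume the claim at level $j+1$. Then $\|\widehat\theta_{j+1}-\theta_{j+1}\|\le R$, so $C_Y+\|\widehat\theta_{j+1}\|\le2R$. Since $A_j\preceq A_{j+1}$, we also have $\|\widehat\theta_{j+1}-\theta_j\|_{A_j}\le3b_j$. The update can be written as
$$\widehat\theta_j-\theta_j=(I-H_jA_j)(\widehat\theta_{j+1}-\theta_j)+(C_Y+\|\widehat\theta_{j+1}\|)H_j\zeta_j.$$
By (1) with $\chi=\frac14$,
$$\|\widehat\theta_j-\theta_j\|_{A_j}\le\frac14\cdot3b_j+2R\cdot\frac54\cdot\frac{\gamma_j}{10\sqrt{\mu_j}}=b_j.$$

Finally, $\theta^*-\theta_0=\gamma A_0^{-1}\theta^*$ has $A_0$-norm at most $b_0$. The excess risk equals $\|X(\widehat\theta_0-\theta^*)\|^2$, which is therefore at most $4b_0^2$, as claimed.

### D.3 Runtime

There are $O(\log n)$ levels, each with $k_j=\widetilde O(d)$ and $d_{\gamma_j}\le d_\gamma$. Computing a noisy gradient and applying $H_j$ in factored form costs $O(N+k_jd)$. When $\delta=0$, Appendix D.1 shows that $k_jp_j\le1$. Summing the running times of Theorem 1 over the levels gives both bounds. ∎
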